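# Generalized Descent for Homogeneous Functions with Small Oscillatory Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griewank proved that his search trajectories reach the global minimizer of certain separable functions, provided the radial factor has few local minima. We prove convergence without separability. Let a positive homogeneous function of degree $d$ be perturbed by an analytic factor of small relative amplitude $\mu$, which is periodic, or quasiperiodic with Diophantine frequencies. Let the sensitivity be $1/d$ and the target be the global minimum. Then a trajectory with a random inward start at distance $r_0$ converges to the global minimizer, except with probability at most a constant times $\sqrt\mu$ times a power of $\log(2+r_0)$. The number of local minima may thus be exponential in a power of $1/\mu$. The factor $\sqrt\mu$ is best possible for convergence within the initial ball. We also obtain a divergence result, a stronger deterministic criterion in the separable case, and results for additive perturbations such as Griewank's test function.

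**Key Words:** Global optimization, generalized descent, search trajectories, averaging, resonances.

## 1. Introduction

We study the minimization of a function $f$ of $n\ge2$ variables with many local minima by the search trajectories of Griewank (Ref. 1). These are the solutions of

$$x''=-e\,(I-x'x'^T)\nabla f(x)/[f(x)-c],\qquad |x'|=1,\tag{1}$$

in the region $f>c$. The number $c$ is the *target level*, and $e>0$ is the *sensitivity*. We place the point of interest at the origin and write $r=|x|$. Primes denote derivatives with respect to arc length $t$, and the subscript $0$ marks initial values.

The main result of Ref. 1, its Theorem 5.1, concerns *separable* functions

$$f(x)=\hat f+\gamma(r)h(x/r)r^d,\qquad \sup\gamma/\inf\gamma\le\eta,\qquad \max h/\min h\le\kappa,\tag{2}$$

with positive $\gamma$ and $h$. The part of it that allows several local minima assumes $ed=1$ and $c=\hat f$. It asserts convergence to the origin if $r_0'<0$, and divergence to infinity if $r_0'>0$, provided

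$$r_0'^2>(\eta-1)[(\kappa-1)k+\kappa].\tag{3}$$

Here $k$ counts the minima of $\gamma$ that lie ahead. Thus the oscillation must be purely radial and, for fixed $\kappa>1$, only $O(1/(\eta-1))$ minima are allowed. For nonseparable perturbations, which motivated the method, Ref. 1 offers experiments and the heuristic argument that their effect should average out.

We prove that it does for a large class of perturbations. Throughout, $e=1/d$, and $u\in C^2(\mathbb R^n\setminus\{0\})$ is positive and homogeneous of degree $d>0$. In (i) and (ii), $v$ is analytic and either periodic or Diophantine quasiperiodic, and the start is random and inward in the sense of Section 5.

(i) For $f=\hat f+u(1+\mu v)$ with small $\mu$ and $c=\hat f$, the distance $r$ decreases to zero, except with probability at most $C\sqrt\mu\,\log^{b+1}(2+r_0)$. In the periodic case, $b=2n+1$. This is a special case of our main result, Theorem 5.1. The power of $\mu$ is optimal (Theorem 5.2).

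(ii) For $f=u(x/L)+v$ and a fixed target, the trajectory comes within a power of $\log L$ of the minimal value, from any larger distance, with probability tending to one as $L\to\infty$ (Theorem 6.1). For Griewank's test function, local minima occur up to heights of order $L^2$.

(iii) For separable functions with $c=\hat f$, the minima in any range of radii can be omitted from the count in (3), at a cost that depends on the logarithmic width of the range but not on their number (Theorem 5.3).

(iv) Let $f\in C^3$ grow at most quadratically and have a unique, nondegenerate global minimizer. With $e=1/2$ and $c=\min f$, an open set of directions leads to it from every other point (Theorem 6.2).

All results concern the exact solutions of (1). The constants $C$ depend on the dimension and are not evaluated.

## 2. Objective Functions and Idea of the Proof

**Frequencies.** Let $\Omega\neq0$ be a real $n\times\nu$ matrix, and put $k_m=\Omega m$ for $m\in\mathbb Z^\nu$. We assume the following Diophantine condition, with some $\alpha>0$ and $\tau\ge0$.

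(D) For every integer $K\ge1$, any linearly independent vectors $k_{m_1},\dots,k_{m_l}$ with $|m_i|\le K$ span a parallelepiped of $l$-dimensional volume at least $\alpha K^{-\tau}$.

We set

$$b=n+\nu+2\tau+1 .$$

In the periodic case, $\nu=n$ and $\Omega$ is invertible. Then (D) holds with $\tau=0$, since independent integer vectors span a volume of at least one.

For any $\nu$, (D) holds for almost every $\Omega$. Indeed, the volume is at least the modulus of each $l\times l$ minor of the vectors. There are $O(K^{n\nu})$ such minors, each an integer polynomial of degree at most $n$ in the entries of $\Omega$. By the multivariate Remez inequality (Ref. 2), a nonzero polynomial of this kind has modulus below $\epsilon$ on a subset of measure $O(\epsilon^{1/n})$ of a fixed cube. The Borel–Cantelli lemma gives (D) with $\tau=n(n\nu+2)$.

**Perturbed Homogeneous Functions.** Fix $s>0$. Let $\mathcal A$ be the Banach algebra of functions on the torus $\mathbb T^\nu=(\mathbb R/2\pi\mathbb Z)^\nu$ with

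$$W(\theta)=\sum_mW_m\exp(im^T\theta),\qquad \|W\|=\sum_m|W_m|\exp(s|m|)<\infty .$$

Every real-analytic function on the torus belongs to $\mathcal A$ for some $s$. We consider objective functions

$$f(x)=c+u(x)\,[1+V(x,\Omega^Tx)],\tag{4}$$

where $y\mapsto V(y,\cdot)$ is a $C^2$ map into the real-valued elements of $\mathcal A$. The first argument lets the amplitude and shape of the oscillation change slowly.

Let an initial radius $r_0\in(0,\infty)$ and a final radius $r_1\in[0,\infty]$, $r_1\ne r_0$, be given. Let $\mathcal R$ be the set of $y\neq0$ with $|y|$ between $r_0$ and $r_1$, inclusive. We need (4) only in a neighborhood of $\mathcal R$. Define the shells

$$\Sigma_0=\{0<|y|\le2\},\qquad \Sigma_j=\{2^j\le|y|\le2^{j+1}\},\quad j\ge1,$$

and the amplitudes

$$\mu_j=\sup_{y\in\Sigma_j\cap\mathcal R}\big[\|V(y,\cdot)\|+(1+|y|)\|\nabla_yV(y,\cdot)\|\big],\tag{5}$$

with $\mu_j=0$ if the set is empty. We assume that all $\mu_j\le1/2$.

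Unless otherwise stated, $C$ denotes positive constants that depend only on $n,u,\Omega,\alpha,\tau,s$ and the number $\sigma$ of Section 5. Equation (1) is unchanged when $f-c$ is multiplied by a positive number. Hence the constant in Theorem 5.1 is the same for all positive multiples of $u$.

**Idea of the Proof.** For $V=0$, the quantity $P=rr'/(f-c)^e$ is constant, so that $r'$ keeps its sign. In general, $|P'|\le C\mu$. This bound is useful only for $r_0$ up to order $1/\mu$, which is just where local minima begin to appear.

We cut the trajectory into arcs of length about $\sqrt\mu\,r$. Up to logarithms, $P$ changes by $O(\mu)$ on an arc whose direction is far from orthogonal to all the relevant $k_m$, and by $O(\sqrt\mu)$ on any arc. An invariant measure then shows that unfavorable directions are rare on average.

**Comparison to Earlier Work.** We know of no later extension of Theorem 5.1 of Ref. 1. The energy-conserving descent of De Luca and Silverstein (Ref. 3) is a closely related method. Sun, Wang, Hayden, and Blanchet (Ref. 4) computed hitting times of its stochastic and quantum versions for double wells in one variable. Kong and Tao (Ref. 5) studied functions with small-scale oscillations for gradient descent with a large step, where the mechanism is chaos of the discrete iteration.

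Our tools come from Hamiltonian perturbation theory. Bounding the time spent near resonances by a measure estimate is the idea behind the averaging theorem of Neishtadt (Ref. 6). That theorem has one small parameter for both the oscillating force and the drift, which here corresponds to $r_0=O(1/\mu)$.

Lemmas 3.2 and 3.3 adapt the normal forms and resonance geometry of Nekhoroshev (Ref. 7), in the form given by Pöschel (Ref. 8). The use of the energy to confine resonant motion follows Benettin and Gallavotti (Ref. 9). These stability theorems, and their versions with slow time dependence (Refs. 10–11), say that the momentum stays nearly constant. In our problem, the search direction turns through large angles and has to cross the resonances.

## 3. Exact and Approximate Invariants

We write

$$\Phi=e\log(f-c),\qquad P=\exp(-\Phi)\,x^Tx'=\exp(-\Phi)\,rr'.$$

**Lemma 3.1.** Let $f$ be twice continuously differentiable. Along any solution of (1),

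$$[\exp(-\Phi)x']'=-\exp(-\Phi)\nabla\Phi,\tag{6}$$

$$P'=\exp(-\Phi)(1-x^T\nabla\Phi).\tag{7}$$

The local flow of (1) on the pairs $(x,\omega)$, with $\omega=x'\in S^{n-1}$, preserves the measure

$$\exp[-(n-1)\Phi(x)]\,dx\,d\omega.\tag{8}$$

**Comments on Lemma 3.1.** The two identities are contained in Lemma 3.1 of Ref. 1. Equation (6) says that the trajectories are the geodesics of the metric $\exp(-2\Phi)|dx|^2$. The measure (8) is the classical Liouville measure, adjusted to Euclidean arc length.

**Proof.** Equation (1) reads $x''=-\nabla\Phi+(x'^T\nabla\Phi)x'$, which gives (6) and then (7). The vector field $(\omega,-(I-\omega\omega^T)\nabla\Phi)$ on $\mathbb R^n\times S^{n-1}$ has divergence $(n-1)\omega^T\nabla\Phi$. This cancels the logarithmic derivative of the density (8) along the field. ∎

For functions of $(\theta,q)\in\mathbb T^\nu\times\mathbb C^n$, we use the Poisson bracket

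$$\{g,\chi\}=(\Omega\nabla_\theta g)^T\nabla_q\chi-(\nabla_qg)^T\Omega\nabla_\theta\chi .$$

For a subspace $E\subset\mathbb R^n$, we write $q=q_E+q_\perp$ for the orthogonal decomposition, extended linearly to complex vectors. Given a real unit vector $\omega$, an integer $K\ge1$, and $\rho>0$, consider the condition

$$|k_m^T\omega|\ge2\rho|k_m|\qquad\text{whenever } |m|\le K \text{ and } k_m\notin E.\tag{9}$$

**Lemma 3.2.** There is a constant $\zeta_0>0$ with the following property. Let (9) hold with $\rho\le1$, and let $\epsilon>0$ satisfy

$$\zeta\equiv K^{2+\tau}\epsilon/\rho^2\le\zeta_0 .$$

Put $H=\frac12q^Tq+W(\theta)$ and $a=\min\{\log2,s/16\}$. Then there is a $\mathbb C^n$-valued function $F(\theta,q;W)$ on

$$\theta\in\mathbb T^\nu,\qquad |q-\omega|<\rho/2,\qquad \|W\|<\epsilon,\tag{10}$$

which is jointly analytic, holomorphic in $q\in\mathbb C^n$ and $W\in\mathcal A$, real for real arguments, and satisfies

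$$|F-q|\le C\zeta\rho,\qquad |F^TF-2H|\le C\epsilon,\qquad |\{F_\perp,H\}|\le C\epsilon\exp(-aK).\tag{11}$$

**Proof.** For $0<\lambda\le1$, define the submultiplicative norms

$$\|g\|_\lambda=\sum_m\exp(\lambda s|m|)\sup_{|q-\omega|<\lambda\rho}|g_m(q)| .$$

In the norm $\|\cdot\|_{\lambda-\delta}$, a first derivative of $g$ with respect to $\theta$ is at most $\|g\|_\lambda/(s\delta)$. By Cauchy's estimate, one with respect to $q$ is at most $\|g\|_\lambda/(\rho\delta)$.

Let $\mathcal Lg=\{g,\chi\}$. We spend one loss $\delta$ on the derivatives of $\chi$, and $l$ losses $\delta/l$ on the successive derivatives of the other argument. Since $l^l\le3^ll!$, this gives

$$\|\mathcal L^lg\|_{\lambda-2\delta}\le l!\,\beta^l\|g\|_\lambda,\qquad \beta=C\|\chi\|_\lambda/(\rho\delta^2).\tag{12}$$

For $\beta\le1/4$, it follows that

$$\|\exp(\pm\mathcal L)g-g\|_{\lambda-2\delta}\le2\beta\|g\|_\lambda.\tag{13}$$

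The operator $\mathcal L$ is a derivation of products and of brackets, and the series converge absolutely. Hence $\exp(\pm\mathcal L)$ preserve products and brackets and are mutually inverse, on the reduced domains.

Call $m$ *removable* if $|m|\le K$ and $k_m\notin E$. Put $\delta=1/(16K)$ and $\lambda_j=1-2j\delta$. For $j=0,\dots,K$, we construct

$$H_j=\tfrac12q^Tq+Z_j+Q_j,\qquad \|Q_j\|_{\lambda_j}\le2^{-j}\epsilon,\qquad \|Z_j\|_{\lambda_j}\le2(1-2^{-j})\epsilon,$$

where $Z_j$ has no removable harmonics. We start with $Z_0=0$ and $Q_0=W$.

Let $Q_j^*$ be the removable part of $Q_j$, and set

$$\chi_j=\sum_{m\text{ removable}}\frac{Q_{j,m}(q)}{ik_m^Tq}\exp(im^T\theta),\qquad \mathcal L_j=\{\cdot,\chi_j\}.$$

Then $\mathcal L_j(\frac12q^Tq)=-Q_j^*$. By (9) and (D), the denominators have modulus at least $\rho|k_m|\ge\alpha\rho K^{-\tau}$. Thus (12) holds with $\beta_j\le C2^{-j}\zeta$ for all $\lambda\le\lambda_j$. The function $H_{j+1}=\exp(\mathcal L_j)H_j$ has the required form, with $Z_{j+1}=Z_j+Q_j-Q_j^*$ and

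$$Q_{j+1}=[\exp(\mathcal L_j)-1](Z_j+Q_j)-\sum_{l\ge1}\mathcal L_j^lQ_j^*/(l+1)! .$$

Indeed, $\|Q_{j+1}\|_{\lambda_{j+1}}\le6\beta_j\epsilon\le2^{-j-1}\epsilon$ if $\zeta_0$ is small.

The construction ends at $\lambda_K=7/8$. Put

$$S=\exp(-\mathcal L_0)\cdots\exp(-\mathcal L_{K-1}),\qquad F=Sq .$$

Then $SH_K=H$, and (13) gives $\|Sg-g\|_{5/8}\le C\zeta\|g\|_{3/4}$. Applied to $g=q-\omega$, this proves the first bound in (11). The second follows from

$$F^TF=S(q^Tq)=2H-2S(Z_K+Q_K).$$

For the third, we have

$$\{F_\perp,H\}=S\{q_\perp,H_K\}=-S[\Omega\nabla_\theta(Z_K+Q_K)]_\perp .$$

Harmonics with $k_m\in E$ contribute nothing. The other harmonics of $Z_K$ have $|m|>K$, so their sum is at most $2\epsilon\exp(-sK/16)$ in the norm $\|\cdot\|_{13/16}$. Also, $\|Q_K\|_{7/8}\le2^{-K}\epsilon$. Differentiating with a loss of $1/16$ gives the third bound.

All series converge uniformly for $\|W\|<\epsilon$, which gives holomorphy. Reality is preserved because the set of removable $m$ is symmetric. ∎

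**Lemma 3.3.** For every $\Lambda\ge1$, there is a constant $C_\Lambda$ with the following property. If $\rho_0>0$ and $C_\Lambda K^{n+\tau}\rho_0<1$, then every unit vector $\omega$ satisfies (9) for some $E$ and $\rho$ with

$$|\omega_E|\le\rho/\Lambda,\qquad \rho_0\le\rho\le C_\Lambda K^{n-1+\tau}\rho_0.\tag{14}$$

**Proof.** Let $K'=|\Omega|K$, with $|\Omega|$ the operator norm, and start with $E_0=\{0\}$. Suppose that $|\omega_{E_l}|\le\rho_l/\Lambda$, but that (9) fails for $(E_l,\rho_l)$ at a vector $k=k_m$. Let $k^\perp\ne0$ be the component of $k$ orthogonal to $E_l$. Then

$$|\omega^Tk^\perp|\le|\omega^Tk|+|k||\omega_{E_l}|\le3K'\rho_l .$$

Put $E_{l+1}=E_l+\mathbb Rk$ and $\rho_{l+1}=4\Lambda K'\rho_l/|k^\perp|\ge\rho_l$. We get

$$|\omega_{E_{l+1}}|\le\rho_l+3K'\rho_l/|k^\perp|\le\rho_{l+1}/\Lambda .$$

The process stops at some $l\le n$. The product of the lengths $|k^\perp|$ is the volume spanned by the chosen vectors, so (D) gives $\rho_l\le C_\Lambda K^{l+\tau}\rho_0<1$. Hence $|\omega_{E_l}|<1$, which forces $l\le n-1$. ∎

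## 4. Passage through Resonances

The next lemma applies to every trajectory, resonant or not.

**Lemma 4.1.** There is a constant $\epsilon_0>0$ with the following property. Let $f$ be as in (4), let $j\ge1$, and suppose that $\mu=\mu_j$ and $R=2^j$ satisfy

$$R^{-2}\le\mu,\qquad j^b\sqrt\mu\le\epsilon_0 .$$

Then there is a measurable function $B\ge0$ on $S^{n-1}$, with

$$\sup B\le Cj^b\sqrt\mu,\qquad \int B\,d\omega\le Cj^b\mu,\tag{15}$$

such that every arc of a trajectory in $\Sigma_j\cap\mathcal R$ of length $t_2-t_1\le\sqrt\mu\,R$ satisfies

$$|P(t_2)-P(t_1)|\le B(x'(t_1)).\tag{16}$$

**Proof.** *Step 1: Equations of motion.* Put

$$N=(1+V)^{-e},\qquad W=(1-N^2)/2 .$$

The binomial series in $\mathcal A$ gives $\|W\|+R\|\nabla_yW\|\le C_0\mu$ on $\Sigma_j\cap\mathcal R$. We take $\epsilon=2C_0\mu$. Along the arc, let $y=x$, $\theta=\Omega^Tx$, and $q=Nx'$. Since $\exp(-\Phi)=u^{-e}N$, Eq. (6) gives

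$$\theta'=\Omega^Tq/N,\qquad q'=-\Omega\nabla_\theta W/N+G,\tag{17}$$

where

$$G=\nabla_yN-eN(I-x'x'^T)\nabla\log u,\qquad |G|\le C/R .$$

Define the impulse of the oscillating force by

$$J(t)=\int_{t_1}^t\{q,H\}N^{-1}dt=q(t)-q(t_1)-\int_{t_1}^tG\,dt.\tag{18}$$

Equation (7) and Euler's identity $e\,x^T\nabla u=u$ give

$$P'=z^T(J'+\nabla_yN),\qquad z=u^{-e}x.\tag{19}$$

The vector $z$ is homogeneous of degree zero, so $|z|\le C$ and $|z'|\le C/R$. Integration by parts yields

$$|P(t_2)-P(t_1)|\le C\sup|J|+C\mu^{3/2}.\tag{20}$$

*Step 2: Confinement.* Put

$$\omega=x'(t_1),\qquad K=\lceil j/a\rceil,\qquad \rho_0=\Lambda K^{1+\tau/2}\sqrt\mu,$$

where $\Lambda$ is a large constant. In this step, the constants $C$ do not depend on $\Lambda$. Let $E$ and $\rho\in[\rho_0,1]$ satisfy (9) and $|\omega_E|\le\rho/\Lambda$. We have

$$\exp(-aK)\le1/R,\qquad \sqrt\mu\le\rho/\Lambda,\qquad \zeta\le C/\Lambda^2,\qquad \mu\le C\zeta\rho .$$

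In particular, Lemma 3.2 applies. Initially, $|q-\omega|\le C\mu<\rho/4$. We follow the arc as long as $|q-\omega|\le\rho/4$.

Let $g(\theta,q;W)$ have the regularity of $F$ and be bounded by $\bar g$ on (10). By (17), its derivative along the arc is

$$g'=\{g,H\}/N+(\partial_qg)G+(\partial_Wg)[x'^T\nabla_yW].$$

Here $\|W\|\le\epsilon/2$ and $\|x'^T\nabla_yW\|\le\epsilon/R$. Cauchy's estimates in $q$ and $W$ therefore give

$$|g'-\{g,H\}/N|\le C\bar g/(\rho R).\tag{21}$$

First take $g=(F-q)_\perp$, with $\bar g=C\zeta\rho$. Since $J_\perp'=\{F_\perp,H\}/N-\{g,H\}/N$, we obtain from (11) and (21) that

$$|J_\perp|\le C\mu^{3/2}+2\bar g+C\bar g\sqrt\mu/\rho\le C\zeta\rho.\tag{22}$$

By (18), it follows that

$$|(q-\omega)_\perp|\le C(\mu+\zeta\rho+\sqrt\mu)\le C\rho/\Lambda .$$

Next take $g=2H-F_\perp^TF_\perp$. By (11), we have on (10)

$$|g-F_E^TF_E|\le C\mu,\qquad |F_E|\le C\rho,\qquad |\{g,H\}|=2|F_\perp^T\{F_\perp,H\}|\le C\mu/R .$$

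So we may take $\bar g=C\rho^2$. By (21), the change of $g$ along the arc is at most

$$C\mu^{3/2}+C\rho\sqrt\mu\le C\rho^2/\Lambda .$$

Along the arc, $F$ is real, and initially $|F_E|\le C\rho/\Lambda$. Hence $|F_E|\le C\rho/\sqrt\Lambda$ throughout, and the same kind of bound holds for $(q-\omega)_E$.

Altogether, $|q-\omega|\le C\rho/\sqrt\Lambda$. We now fix $\Lambda$ so large that this is at most $\rho/8$. By continuity, the estimates hold on the whole arc. Besides (22), we obtain from (18) that

$$|J|\le C\rho.\tag{23}$$

*Step 3: Definition of $B$.* Let

$$\Delta(\omega)=\min\{|k_m^T\omega|/|k_m| : |m|\le K,\ k_m\ne0\}.$$

If $\Delta(\omega)\ge2\rho_0$, we use Step 2 with $E=\{0\}$ and $\rho=\Delta(\omega)/2$. Then (22) gives $|J|\le C\rho_0^2/\Delta(\omega)$.

Otherwise, we take $E$ and $\rho$ from Lemma 3.3 and use (23). That lemma applies for small $\epsilon_0$, because $K^{n+\tau}\rho_0\le Cj^b\sqrt\mu$. In view of (20), inequality (16) holds with

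$$B(\omega)=\begin{cases}C\rho_0^2/\Delta(\omega),&\Delta(\omega)\ge2\rho_0,\\ CK^{n-1+\tau}\rho_0,&\Delta(\omega)<2\rho_0.\end{cases}$$

The first bound in (15) is immediate. The set $\{\Delta<\delta\}$ is a union of $O(K^\nu)$ equatorial bands, and has measure at most $CK^\nu\delta$. Summing over dyadic values of $\Delta$, we find

$$\int B\,d\omega\le CK^\nu\rho_0^2\,[1+\log(1/\rho_0)+K^{n-1+\tau}].$$

Since $\log(1/\rho_0)\le\log R\le K$ and $n\ge2$, this is at most $CK^b\mu\le Cj^b\mu$. ∎

## 5. Convergence and Divergence Results

Fix $\sigma\in(0,1)$. In a *random inward start* at distance $r_0$, the point $x_0$ is uniform on the sphere $|x|=r_0$. Given $x_0$, the direction $x_0'$ is uniform among the unit vectors with $r_0'\le-\sigma$. A *random outward start* is defined in the same way, with $r_0'\ge\sigma$.

**Theorem 5.1.** *Convergence and Divergence in the Nonseparable Case.* Let $f$ have the form (4), with (D), $ed=1$, and all $\mu_j\le1/2$. Take a random start at distance $r_0$, inward if $r_1<r_0$ and outward if $r_1>r_0$. Put

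$$\mathcal E=\sum_{j\ge0}(j+1)^b\sqrt{\mu_j}.$$

Then, with probability at least $1-C\mathcal E$, the distance $r(t)$ moves monotonically all the way from $r_0$ to $r_1$, with $|r'|\ge1/C$. On this event, the following hold.

(i) If $r_1=0$, the trajectory converges to the origin and has length at most $Cr_0$.

(ii) If $r_1=\infty$, the trajectory diverges to infinity.

The constant $C$ does not depend on $V$, $r_0$, or $r_1$.

**Proof.** We may assume $\mathcal E\le\epsilon_0$, since otherwise the claim is trivial for large $C$. On $\mathcal R$, the factor $r\exp(-\Phi)$ lies between two positive constants. Hence $|P_0|\ge p$ for a constant $p>0$.

Let $T$ be the supremum of the times up to which the trajectory stays in $\mathcal R$ and satisfies $|P-P_0|<p/2$. On $[0,T)$, the derivative $r'$ keeps its sign, and $|r'|\ge1/C$. So the times $t<T$ with $x(t)\in\Sigma_j$ form an interval $T_j$ of length at most $C2^j$. Let $t_j$ be its left endpoint, and put

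$$X_j=\sup_{t\in T_j}|P(t)-P(t_j)|,$$

with $X_j=0$ if $T_j$ is empty. We claim that

$$\mathbb EX_j\le C(j+1)^b\sqrt{\mu_j}.\tag{24}$$

The identity (19) holds in every shell and gives $|P'|\le C\mu_j$. If $j=0$ or $\mu_j<4^{-j}$, then $X_j\le C2^j\mu_j\le C\sqrt{\mu_j}$.

In the remaining case, Lemma 4.1 applies. Put $\ell=2^j\sqrt{\mu_j}$. For $\varphi\in(0,\ell]$, cut $T_j$ at the points $t_j+\varphi+l\ell$, $l=0,1,\dots$, and apply (16) on each piece. Averaging over $\varphi$ gives

$$X_j\le\sup B+\ell^{-1}\int_{T_j}B(x'(t))\,dt.\tag{25}$$

Consider the map $(x_0,x_0',t)\mapsto(x(t),x'(t))$ on the set $0<t<T$. It is injective, because solutions are unique and do not return to the initial sphere before $T$. By Lemma 3.1, it pulls the measure (8) back to

$$\exp[-(n-1)\Phi(x_0)]\,|r_0'|\,dx_0\,dx_0'\,dt,$$

where $dx_0$ and $dx_0'$ are the surface measures. The density is at least $r_0^{1-n}/C$. So this measure is at least $1/C$ times the product of the law of the start with $dt$. Consequently,

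$$\mathbb E\int_{T_j}B(x'(t))\,dt\le C\int_{\Sigma_j}|x|^{1-n}dx\int B\,d\omega\le C2^jj^b\mu_j .$$

Together with (25) and (15), this proves (24).

By Markov's inequality, $\sum_jX_j\le p/4$ with probability at least $1-C\mathcal E$. On this event, $|P-P_0|\le p/4$ on $[0,T)$. If the monotone function $r$ had a limit other than $r_1$ as $t\to T$, then $T$ would be finite. The trajectory could then be continued in the interior of $\mathcal R$ with $|P-P_0|<p/2$, contrary to the definition of $T$. ∎

**Comments on Theorem 5.1.** Let

$$f(x)=\hat f+u(x)[1+\mu v(\Omega^Tx)],\qquad \|v\|\le1,\quad 0<\mu\le1/2,\quad c=\hat f.$$

The origin is the global minimizer, and the probability of missing it is at most

$$C\sqrt\mu\,\log^{b+1}(2+r_0).\tag{26}$$

This is $O(\mu^{1/4})$ for all $r_0\le\exp(\mu^{-1/(4b+4)})$.

Suppose that the perturbation is periodic and has a strict local minimizer. Across a period cell, $\log u$ varies by $O(1/r)$. Hence $f$ has a local minimizer near every translate of that point whose distance from the origin exceeds a large multiple of $1/\mu$. For $r_0\gg1/\mu$, the initial ball thus contains at least a constant times $r_0^n$ local minimizers.

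If $\mu$ is small and is replaced by the slowly decaying amplitude $\mu[\log(3+|x|^2)]^{-2b-3}$, then $\mathcal E\le C\sqrt\mu$. Convergence and divergence then hold with probability at least $1-C\sqrt\mu$ from every distance.

The initial distribution need not be centered at the minimizer. The bound can be averaged over $r_0$, and it carries over, with a larger constant, to any distribution with bounded density relative to such a mixture.

The next theorem shows that exceptional trajectories do exist. They are caught in a valley of the perturbation, as in the channeling of particles in crystals (Ref. 12).

**Theorem 5.2.** *Sharpness.* Let

$$f(x)=|x|^2[1+\mu(1-\cos x_n)],\qquad 0<\mu\le1/2,\quad c=0,\quad e=1/2 .$$

There is a constant $C=C(n,\sigma)$ such that the following holds for a random inward start at any distance $r_0\ge C/\mu$. With probability at least $\sqrt\mu/C$, the trajectory leaves the ball $r\le r_0$ before entering the ball $r<r_0/C$.

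**Proof.** Write $x=(\bar x,y)$ with $y=x_n$, and put $w=y'$. Then

$$\Phi=\log r+\psi(y),\qquad \psi(y)=\tfrac12\log[1+\mu(1-\cos y)].$$

Let $\delta=\frac13\sqrt{1-\sigma^2}$. Let $\epsilon>0$ be a small constant, on which the constants $C$ below do not depend, and assume $r_0\ge1/(\epsilon^2\mu)$. Consider the starts with

$$\delta r_0\le y_0\le2\delta r_0,\qquad |y_0-y^*|\le\epsilon\ \text{ for some } y^*\in2\pi\mathbb Z,\qquad |w_0|\le\epsilon\sqrt\mu .$$

The conditions on $y_0$ have probability at least $\epsilon/C$. Since $\sqrt{1-4\delta^2}>\sigma$, the admissible directions then include a neighborhood of fixed size of $-(\bar x_0,0)/|\bar x_0|$. So these starts have probability at least $\epsilon^2\sqrt\mu/C$.

We follow such a trajectory as long as

$$r\le r_0,\qquad |y-y^*|\le\pi,\qquad |w|\le\delta/4.\tag{27}$$

During this time, $r\ge y\ge\delta r_0/2$. The quantity $\bar P=\exp(-\Phi)\bar x^T\bar x'$ has modulus at most one, and (6) gives

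$$\bar P'=\exp(-\Phi)(y^2/r^2-w^2)\ge1/(Cr_0).$$

Hence (27) can persist only for a length $Cr_0$.

Let $U=\psi(y)-\frac12\log(1-w^2)$, so that $U\ge\psi(y)+w^2/2$. By (1),

$$U'=w(wr'/r-y/r^2)/(1-w^2).$$

Under (27), it follows that

$$\big|[U+(y-y^*)y/r^2]'\big|\le CU/r_0+C/r_0^2 .$$

Gronwall's inequality gives $U\le C(U_0+1/r_0)\le C\epsilon^2\mu$. For small $\epsilon$, this is less than both $\psi(\pi)\ge\mu/2$ and $\delta^2/32$. The last two inequalities in (27) therefore remain strict, and it is the first that fails. ∎

For $r_0$ between $C/\mu$ and any fixed power of $1/\mu$, the bound (26) on the failure of monotone convergence is thus sharp up to a power of $\log(1/\mu)$.

In the separable case, no exceptional set is needed. Let $f$ be as in (2), with $\gamma$ and $h$ of class $C^2$. Put $\bar\eta=\eta^{2/d}$, $\bar\kappa=\kappa^{2/d}$, and

$$A=(\sup\gamma/\gamma)^{2/d}\in[1,\bar\eta],\qquad D=(\max h/h)^{2/d}\in[1,\bar\kappa].$$

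Let $\ell_h$ be the largest norm of the gradient of $D$ on the unit sphere.

**Theorem 5.3.** *Separable Case.* Let $ed=1$ and $c=\hat f$. If $r_0'<0$, choose any $r_*\in(0,r_0]$, and let $k_*$ count the local minimizers of $\gamma$ in $(0,r_*)$. If $r_0'>0$, choose any $r_*\ge r_0$, and let $k_*$ count those in $(r_*,\infty)$. Suppose that $k_*<\infty$ and

$$r_0'^2>(\bar\eta-1)[(\bar\kappa-1)k_*+\bar\kappa]+\Xi^{2/3},\tag{28}$$

where

$$\Xi=\tfrac32\,\ell_h\sqrt{\bar\eta\bar\kappa}\,(\bar\eta-1)\,|\log(r_*/r_0)| .$$

Then $|r'|$ is bounded away from zero. The trajectory converges to the origin with finite length if $r_0'<0$, and diverges to infinity if $r_0'>0$.

**Proof.** After scaling $f-c$, we have $\exp(-\Phi)=\sqrt{AD}/r$. By (7),

$$P^2=AD\,r'^2,\qquad (P^2)'=DA' .$$

Put $Y=P^2-D(A-1)\le P^2$. By (28),

$$Y_0=D_0[r_0'^2-(A_0-1)(1-r_0'^2)]>(\bar\eta-1)(\bar\kappa-1)(k_*+1)+\Xi^{2/3}.$$

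We have $Y'=-(A-1)D'$ and $|D'|\le\ell_h/r$. As long as $Y>0$, we also have $\sqrt Y\le\sqrt{\bar\eta\bar\kappa}\,|r'|$, and hence

$$|(Y^{3/2})'|\le\tfrac32\,\ell_h\sqrt{\bar\eta\bar\kappa}\,(\bar\eta-1)\,|r'|/r .$$

Up to the radius $r_*$, this gives $Y^{3/2}\ge Y_0^{3/2}-\Xi>0$. So the trajectory reaches $r_*$ monotonically, with a value

$$Y_*\ge Y_0-\Xi^{2/3}>(\bar\eta-1)(\bar\kappa-1)(k_*+1).$$

Beyond $r_*$, we follow the trajectory as long as $P\ne0$. The minimizers of $\gamma$ cut the remaining range into $k_*+1$ intervals. On each of them, $A$ has no interior local maximum and so has at most one decreasing stretch. The total decrease $A^-$ of $A$ since $r_*$ is therefore at most $(k_*+1)(\bar\eta-1)$. Integrating $(P^2)'=DA'$, we get

$$P^2\ge P_*^2+A-A_*-(\bar\kappa-1)A^-\ge Y_*-(\bar\kappa-1)(k_*+1)(\bar\eta-1).$$

The right side is a positive constant. ∎

**Comments on Theorem 5.3.** For $d\ge2$, the choice $r_*=r_0$ already contains the criterion (3). Now suppose that the minima of $\gamma$ lie at the positive integers, and take $r_*=1$. For fixed $h$, fixed $r_0'<0$, and $\eta$ near one, (28) allows a number of minima that is exponential in $1/(\eta-1)$.

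For $d<2$, the criterion (3) as printed needs a correction. If $\kappa=1$, then $P^2-A$ is constant. A trajectory that starts where $A=\bar\eta$ cannot reach a radius where $A=1$ if $r_0'^2<1-\eta^{-2/d}$. For $\eta$ near one, this threshold exceeds $\eta-1$.

## 6. Additive Perturbations and Test Functions

The method of Ref. 1 was designed for the sum of a well-behaved function and a bounded oscillation. Here neither a small oscillation nor knowledge of the minimal value is required.

**Theorem 6.1.** *Descent to a Low Level.* Let

$$f(x)=u(x/L)+v(\Omega^Tx),\qquad L\ge1,$$

with real-valued $v\in\mathcal A$, condition (D), $ed=1$, and any target $c$. There is a constant $C$, which may also depend on $v$ and $c$ but not on $L$, with the following property. For all $M\ge C$ and all $r_0>LM^{1/d}$, a trajectory with a random inward start at distance $r_0$ reaches a point with

$$f\le\min f+CM$$

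within length $Cr_0$, except with probability at most $CM^{-1/2}\log^b(2LM)$.

**Proof.** The representation (4) holds with $L^{-d}u$ in place of $u$ and with

$$V(y,\theta)=[v(\theta)-c]/u(y/L).$$

Take $r_1=LM^{1/d}$. Then $\mu_j=0$ if $2^{j+1}<r_1$, and $\mu_j\le CM^{-1}(r_1/2^j)^d$ otherwise. For large $M$, all $\mu_j\le1/2$. Because of the geometric decay, $\mathcal E\le CM^{-1/2}\log^b(2LM)$. On the sphere $r=r_1$, we have $f\le\min f+CM$. The claim follows from Theorem 5.1. ∎

**Comments on Theorem 6.1.** Griewank's test functions are

$$f(x)=|x|^2/L^2+1-\prod_{l=1}^n\cos(x_l/\sqrt l),\tag{29}$$

with $L^2=200$ or $4000$. Here $b=2n+1$. Fix $n$ and $c$, and let $L\to\infty$. The quadratic term varies by $O((1+r)/L^2)$ across a period cell, so there are local minima with values of order $L^2$.

Take $M=(\log L)^{4n+3}$. From every distance beyond $L\sqrt M$, the trajectory reaches values $O((\log L)^{4n+3})$ with probability $1-O((\log L)^{-1/2})$. The same holds for the Rastrigin family $|x|^2/L^2+\sum_l(1-\cos2\pi x_l)$.

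This result is asymptotic, and it does not assert convergence to the global minimizer. The following qualitative statement does, and it applies to (29) for every $L$.

**Theorem 6.2.** *Convergence from Every Point.* Let $f\in C^3(\mathbb R^n)$ have the origin as its unique global minimizer. Suppose that $\nabla^2f(0)$ is positive definite and that $[f(x)-f(0)]/|x|^2$ is bounded. Let $c=f(0)$ and $e=1/2$. Then, for every $x_0\ne0$, there is a nonempty open set of directions $x_0'$ for which the trajectory converges to the origin with finite length.

**Proof.** In this proof, the constants depend on $f$. For $r\le1$, Taylor's theorem shows that $r\exp(-\Phi)$ lies between two positive constants and that $|1-x^T\nabla\Phi|\le Cr$. Hence $|P'|\le C$ there, by (7).

Let $\delta>0$, and consider a state with $r<r_\delta\le1$ and $r'<-\delta$. As long as $|P|$ exceeds half its value at that state, we have $r'\le-\delta/C$. So $P$ changes by at most $Cr_\delta/\delta$. If $r_\delta$ is small enough, $|P|$ is never halved, and the trajectory converges. These states form an open set. By continuous dependence, it suffices to find one trajectory from $x_0$ that enters it, for some $\delta$.

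On $\mathbb R^n\setminus\{0\}$, the metric $\exp(-2\Phi)|dx|^2$ dominates a multiple of $|dx|^2/r^2$ and is therefore complete. Let $0<2\varrho<\min\{1,r_0\}$. By the Hopf–Rinow theorem, there is a shortest geodesic from $x_0$ to the sphere $r=\varrho$, and this geodesic is a trajectory.

Its part after the last visit to $r=2\varrho$ lies in $\varrho\le r\le2\varrho$ and is no longer, in the metric, than the radial segment. Its Euclidean length is thus at most $C_1\varrho$, with $C_1$ independent of $\varrho$. So $r'\le-1/C_1$ somewhere on it. It remains to choose $\delta=1/(2C_1)$ and $2\varrho<r_\delta$. ∎

## 7. Summary and Conclusions

With the sensitivity $e=1/d$, the convergence and divergence of generalized descent on homogeneous functions survive small analytic perturbations that are periodic or Diophantine quasiperiodic. This holds for all but a small fraction of the starts, over distances exponential in a power of the inverse amplitude. For moderate distances, the bound on that fraction is sharp up to logarithms. For radial perturbations, a deterministic criterion covers exponentially many minima.

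We do not claim that the logarithmic exponents are optimal. We have not treated sensitivities with $ed\ne1$ or the effect of numerical integration. For additive perturbations, we have no quantitative bound on the probability of reaching the global minimizer itself.
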